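\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Variance Formula\\for the Compressive Periodogram}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the compressive averaged periodogram of Ariananda,
Romero, and Leus, a least-squares spectral estimate computed from multi-coset
samples. Their main theorem gives its exact variance in white Gaussian noise as
a sum of reciprocal lag multiplicities. We show that the estimate is a quadratic
form in the coset spectra, with a matrix that is the same at every frequency.
The variance is then the squared Frobenius norm of this matrix, up to scale. The
proof takes a few lines, holds for every circular sparse ruler and all sample
sizes, and requires no covariances between sample correlations. It also gives
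the exact distribution of the estimate.
\end{abstract}

\section{Introduction}

It has long been known in array processing that a correlation can be estimated
at many lags from few antennas, by averaging over the antenna pairs that share a
lag~\cite{Pillai}. The same principle allows a power spectrum to be estimated
from sub-Nyquist rate samples~\cite{Lexa,TSP12}. Ariananda, Romero, and
Leus~\cite{CAMSAP,ARL} apply it to signals whose spectra are uncorrelated across
uniform bins, and obtain the compressive averaged periodogram (CAP) by least
squares (LS).

Three theorems are stated in~\cite{ARL}. The first two concern identifiability
and bias and have short proofs. The third, which is our subject, gives the exact
variance of the CAP in white Gaussian noise. The only proof of it that we know
is the original one, in~\cite[Sec.~V and Apps.~B--D]{ARL}. It finds the
covariance of every pair of sample correlations from the Gaussian fourth-moment
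formula, and then carries these covariances through each stage of the
reconstruction. Variance analyses of other multi-coset estimators can be found
in~\cite{Lexa} and~\cite{Shaghaghi}.

The work closest to ours in method is that of Eldar, Li, Musco, and
Musco~\cite{ELMM} on Toeplitz covariance estimation. They treat the spectrum of
a lag-averaged estimate as a Gaussian quadratic form, and control its Frobenius
norm by a sum of reciprocal lag multiplicities, which they call the coverage
coefficient. Such a sum also appears in the one-bit setting of~\cite{Cheng}. We
borrow this viewpoint. Unlike~\cite{ELMM}, which aims at tail bounds, we need an
exact identity, and we get it by absorbing all dependence on frequency into the
data. Our other ingredients are also known. The description of the LS solution
as a lag average occurs in~\cite[App.~D]{ARL}, and diagonalizing a Gaussian
quadratic form is classical~\cite{Turin}. Both steps are carried out in full
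below, and no result of the cited papers is assumed.

Our contribution consists of the following points.
\begin{itemize}
\item We collapse the reconstruction into one quadratic form, whose matrix
depends only on the sampling pattern.
\item We read the variance formula of~\cite{ARL} from this matrix, under the
original hypotheses.
\item The same argument gives the distribution of the CAP, and applies to
coloured Gaussian signals.
\end{itemize}
Section~\ref{model} sets up the model, and Sections~\ref{compression}
and~\ref{estimation} define the CAP and give its closed form.
Section~\ref{performance} states the bias and variance results, and
Section~\ref{conclusion} concludes. The proof of the variance formula consists
of Appendices~\ref{appLemma} and~\ref{appVariance}. For completeness we also
prove the first two theorems of~\cite{ARL}, and we keep the theorem numbers used
there.

{\it Notation:} We write $\omega=e^{j2\pi/N}$ and denote the Frobenius norm by
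$\|\cdot\|_F$. Rows and columns are labelled directly by coset, bin, or lag
indices, starting from zero. Lags are always read modulo $N$. The zero-mean
circular complex Gaussian law with variance $\sigma^2$ is
$\mathcal{CN}(0,\sigma^2)$.

\section{System Model}\label{model}

Following~\cite{ARL}, consider $\tau$ records $x_t[\tilde n]$,
$t=1,\dots,\tau$, each of length $\tilde N=LN$. A record may be a snapshot of an
antenna array or the time samples at one sensor. For $a=0,\dots,N-1$, the
samples with $\tilde n\bmod N=a$ form coset $a$, whose spectrum is
\begin{equation}
\bar X_{t,a}(\vartheta)=\sum_{l=0}^{L-1}x_t[lN+a]\,e^{-j2\pi\vartheta(lN+a)}.
\label{coset}
\end{equation}
We use this definition on the whole band $[0,1)$, and not only on the first bin
$[0,1/N)$. Moving by $i$ bins then changes only a phase:
\begin{equation}
\bar X_{t,a}(\vartheta+i/N)=\omega^{-ai}\bar X_{t,a}(\vartheta).
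\label{shift}
\end{equation}
The spectrum of the full record is $X_t=\sum_a\bar X_{t,a}$. The second-order
statistics are taken to be the same for all $t$, and the quantity to be
estimated is
\begin{equation}
P_x(\vartheta)=\lim_{\tilde N\to\infty}\frac{1}{\tilde N}E[|X_t(\vartheta)|^2],
\label{target}
\end{equation}
where $N$ is fixed and the limit is assumed to exist.

For $\vartheta\in[0,1/N)$, let ${\bf R}_x(\vartheta)$ and
${\bf R}_{\bar x}(\vartheta)$ be the correlation matrices of the $N\times1$
vectors ${\bf x}_t=[X_t(\vartheta+i/N)]_i$ and
$\bar{\bf x}_t=[\bar X_{t,a}(\vartheta)]_a$. Put
$[{\bf B}]_{a,i}=\omega^{ai}/N$, so that ${\bf B}^{-1}=N{\bf B}^H$.
Summing~\eqref{shift} over $a$ gives ${\bf x}_t=N{\bf B}^H\bar{\bf x}_t$, and
hence
\begin{equation}
{\bf R}_x(\vartheta)=N^2{\bf B}^H{\bf R}_{\bar x}(\vartheta){\bf B}.
\label{Rx}
\end{equation}
The bins are called {\it uncorrelated} if ${\bf R}_x(\vartheta)$ is diagonal. In
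that case ${\bf R}_{\bar x}={\bf B}{\bf R}_x{\bf B}^H$ is circulant, and we
write $[{\bf R}_{\bar x}(\vartheta)]_{a,b}=r(a-b)$, leaving the dependence of
$r$ on $\vartheta$ implicit.

\section{Compression and Reconstruction}\label{compression}

Only the cosets in a set $\mathcal M\subseteq\{0,\dots,N-1\}$ of size $M$ are
observed. Their spectra form the $M\times 1$ vector
$\bar{\bf y}_t(\vartheta)=[\bar X_{t,a}(\vartheta)]_{a\in\mathcal M}$.

\smallskip
{\it Definition 1: For each lag $k$, let
\[
\mathcal D_k=\{(a,b)\in\mathcal M^2: a-b\equiv k \ (\mathrm{mod}\ N)\},
\]
and call $\gamma(k)=|\mathcal D_k|$ the multiplicity of $k$. The set
$\mathcal M$ is a circular sparse ruler if $\gamma(k)\geq1$ for every $k$.}
\smallskip

The sets $\mathcal D_0,\dots,\mathcal D_{N-1}$ partition $\mathcal M^2$, and we
have $\gamma(0)=M$ and $\gamma(-k)=\gamma(k)$. Our $\gamma(k)$ is written
$\gamma_{k+1}$ in~\cite{ARL}.

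For uncorrelated bins, the correlation matrix ${\bf R}_{\bar y}(\vartheta)$ of
$\bar{\bf y}_t(\vartheta)$ has the value $r(k)$ at every position in
$\mathcal D_k$. Thus
\begin{equation}
\mathrm{vec}({\bf R}_{\bar y}(\vartheta))={\bf R}_c\,[r(0),\dots,r(N-1)]^T,
\label{system}
\end{equation}
where column $k$ of the $M^2\times N$ system matrix ${\bf R}_c$ is the indicator
vector of $\mathcal D_k$.

\smallskip
{\it Theorem 1 (\cite{CAMSAP,ARL}): The matrix ${\bf R}_c$ has full column rank
exactly when $\mathcal M$ is a circular sparse ruler. Every row of the identity
matrix ${\bf I}_N$ is then a row of ${\bf R}_c$.}

{\it Proof:} Indicators of disjoint sets are linearly independent exactly when
none of the sets is empty. Any pair in $\mathcal D_k$ contributes row $k$ of
${\bf I}_N$. $\square$
\smallskip

From now on, $\mathcal M$ is an arbitrary circular sparse ruler.

\section{Periodogram Estimation}\label{estimation}

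For $\vartheta\in[0,1/N)$, the CAP of~\cite[eqs.~(15)--(18)]{ARL} is obtained in
three steps.
\begin{enumerate}
\item Form the sample correlation matrix
\begin{equation}
\hat{\bf R}_{\bar y}=\frac1\tau\sum_{t=1}^{\tau}
\bar{\bf y}_t(\vartheta)\bar{\bf y}_t^H(\vartheta).
\label{sample}
\end{equation}
\item Fit the model~\eqref{system} to it by LS:
\begin{equation}
[\hat r(k)]_k=({\bf R}_c^T{\bf R}_c)^{-1}{\bf R}_c^T\,
\mathrm{vec}(\hat{\bf R}_{\bar y}).
\label{LS}
\end{equation}
\item Set $[\hat{\bf R}_{\bar x}]_{n,n'}=\hat r(n-n')$ and, for
$i=0,\dots,N-1$,
\begin{equation}
\hat P(\vartheta+i/N)=\frac{N^2}{\tilde N}
[{\bf B}^H\hat{\bf R}_{\bar x}{\bf B}]_{i,i}.
\label{CAP}
\end{equation}
\end{enumerate}
These steps reduce to a single expression, which is derived in
Appendix~\ref{appLemma} without any statistical assumption.

\smallskip
{\it Lemma 1: Let ${\bf Q}$ be the real symmetric $M\times M$ matrix with
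entries $[{\bf Q}]_{a,b}=1/\gamma(a-b)$, $a,b\in\mathcal M$. For any data and
every $\theta\in[0,1)$,}
\begin{equation}
\hat P(\theta)=\frac1{L\tau}\sum_{t=1}^{\tau}
\bar{\bf y}_t^H(\theta)\,{\bf Q}\,\bar{\bf y}_t(\theta).
\label{form}
\end{equation}

\section{Performance Analysis}\label{performance}

\subsection{Bias Analysis}

The bias result is proved in Appendix~\ref{appBias}, by essentially the argument
of~\cite{ARL}. It is not needed for the variance.

\smallskip
{\it Theorem 2 (\cite{ARL}): If the bins are uncorrelated, then
$E[\hat P(\theta)]\to P_x(\theta)$ as $\tilde N\to\infty$, for every
$\theta\in[0,1)$.}

\subsection{Variance Analysis}

We now come to the main theorem, which Appendix~\ref{appVariance} deduces from
Lemma~1. Formula~\eqref{variance} is Theorem~3 of~\cite{ARL},
and~\eqref{law} is a by-product of our proof.

\smallskip
{\it Theorem 3: Let the samples $x_t[\tilde n]$ be $\mathcal{CN}(0,\sigma^2)$
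and independent over $t$ and $\tilde n$. For all $L,\tau\geq1$ and every
$\theta\in[0,1)$,
\begin{equation}
\mathrm{Var}[\hat P(\theta)]=\frac{\sigma^4}{M\tau}
+\frac{\sigma^4}{\tau}\sum_{k=1}^{N-1}\frac1{\gamma(k)}.
\label{variance}
\end{equation}
Moreover, if $\lambda_1,\dots,\lambda_M$ are the eigenvalues of ${\bf Q}$, then
\begin{equation}
\hat P(\theta)=\frac{\sigma^2}{\tau}\sum_{t=1}^{\tau}\sum_{m=1}^{M}
\lambda_m\,\xi_{t,m},
\label{law}
\end{equation}
where the $\xi_{t,m}$ are independent exponential random variables of mean one.}
\smallskip

As an illustration, take $N=18$ and the pattern $\mathcal M=\{0,1,4,7,9\}$ used
in the experiments of~\cite{ARL}. The lags $3$, $9$, and $15$ occur twice and
the other nonzero lags once, so
\[
{\bf Q}=\begin{bmatrix}
1/5&1&1&1&1/2\\
1&1/5&1/2&1&1\\
1&1/2&1/5&1/2&1\\
1&1&1/2&1/5&1\\
1/2&1&1&1&1/5
\end{bmatrix}.
\]
The squared entries add up to $15.7$, and the variance is
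$15.7\,\sigma^4/\tau$. Without compression, all $N^2$ entries of ${\bf Q}$ equal
$1/N$, and we recover the variance $\sigma^4/\tau$ of the ordinary averaged
periodogram.

\smallskip
{\it Remark 1: Suppose more generally that the records are independent copies of
any zero-mean circular Gaussian vector, and put
${\bf S}=E[\bar{\bf y}_t(\theta)\bar{\bf y}_t^H(\theta)]/L$. Then
$\bar{\bf y}_t(\theta)/\sqrt L$ has the law of ${\bf S}^{1/2}{\bf z}_t$, where
${\bf z}_t$ has independent $\mathcal{CN}(0,1)$ entries.
Appendix~\ref{appVariance} applies with ${\bf S}^{1/2}{\bf Q}{\bf S}^{1/2}$ in
place of $\sigma^2{\bf Q}$, and gives
$\mathrm{Var}[\hat P(\theta)]=\mathrm{tr}(({\bf Q}{\bf S})^2)/\tau$.}

\section{Conclusion}\label{conclusion}

The CAP is an average of quadratic forms with one fixed matrix. A lag of
multiplicity $\gamma$ fills $\gamma$ entries of this matrix with the value
$1/\gamma$, and so contributes $\gamma\cdot\gamma^{-2}=1/\gamma$ to its squared
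norm. This explains each term of the variance formula. Simplifying the estimator
before taking moments removes the fourth-moment expansion, the Kronecker
products, and all the intermediate covariance matrices of the original proof. It
also shows that the law of $\hat P(\theta)/\sigma^2$ in white Gaussian noise
depends only on the sampling pattern and on $\tau$. For known $\sigma^2$, one
detection threshold therefore gives the same false alarm probability at every
frequency and for every record length.

\appendices

\section{Proof of Lemma~1}\label{appLemma}

The columns of ${\bf R}_c$ are the indicators of the disjoint sets
$\mathcal D_k$. Hence ${\bf R}_c^T{\bf R}_c$ is diagonal with entries
$\gamma(k)$, and~\eqref{LS} is the average
\begin{equation}
\hat r(k)=\frac1{\gamma(k)}\sum_{(a,b)\in\mathcal D_k}
[\hat{\bf R}_{\bar y}]_{a,b}.
\label{average}
\end{equation}
Write $\theta=\vartheta+i/N$ with $\vartheta\in[0,1/N)$. Each lag occurs $N$
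times in the circulant matrix $\hat{\bf R}_{\bar x}$, so~\eqref{CAP}
and~\eqref{average} give
\begin{align*}
\hat P(\theta)
&=\frac1{LN}\sum_{n,n'=0}^{N-1}\omega^{-(n-n')i}\,\hat r(n-n')\\
&=\frac1L\sum_{k=0}^{N-1}\omega^{-ki}\,\hat r(k)
=\frac1L\sum_{a,b\in\mathcal M}
\frac{\omega^{-(a-b)i}[\hat{\bf R}_{\bar y}]_{a,b}}{\gamma(a-b)}.
\end{align*}
By~\eqref{sample} and~\eqref{shift}, the last numerator equals
$\frac1\tau\sum_t\bar X_{t,a}(\theta)\bar X_{t,b}^*(\theta)$, which
proves~\eqref{form}. $\square$

\section{Proof of Theorem~2}\label{appBias}

Every term averaged in~\eqref{average} has mean $r(k)$, so
$E[\hat{\bf R}_{\bar x}]={\bf R}_{\bar x}(\vartheta)$. By~\eqref{CAP}
and~\eqref{Rx}, we get $E[\hat P(\theta)]=E[|X_t(\theta)|^2]/\tilde N$, which
tends to $P_x(\theta)$ by~\eqref{target}. $\square$

\section{Proof of Theorem~3}\label{appVariance}

By~\eqref{coset}, $\bar X_{t,a}(\theta)$ is a sum of $L$ independent
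$\mathcal{CN}(0,\sigma^2)$ terms, and different pairs $(t,a)$ use disjoint sets
of samples. The entries of the vectors
${\bf z}_t=\bar{\bf y}_t(\theta)/(\sigma\sqrt L)$, $t=1,\dots,\tau$, are
therefore independent $\mathcal{CN}(0,1)$ variables.

Let $u_{t,1},\dots,u_{t,M}$ be the coordinates of ${\bf z}_t$ in an orthonormal
eigenbasis of ${\bf Q}$. They are again independent $\mathcal{CN}(0,1)$
variables, because the density $\pi^{-M}e^{-\|{\bf z}\|^2}$ is unitarily
invariant. Thus the $\xi_{t,m}=|u_{t,m}|^2$ are independent and exponential,
with mean and variance one. Since
${\bf z}_t^H{\bf Q}{\bf z}_t=\sum_m\lambda_m\xi_{t,m}$, Lemma~1
gives~\eqref{law}. Adding the variances of its independent terms, we obtain
\[
\mathrm{Var}[\hat P(\theta)]
=\frac{\sigma^4}{\tau}\sum_{m=1}^{M}\lambda_m^2
=\frac{\sigma^4}{\tau}\|{\bf Q}\|_F^2
=\frac{\sigma^4}{\tau}\sum_{k=0}^{N-1}\frac{\gamma(k)}{\gamma(k)^2}.
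\]
As $\gamma(0)=M$, this is~\eqref{variance}. $\square$

\end{document}
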